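# Matching Upper and Lower Bounds for the Gibbs Sampler over Separated Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *relaxation time* of a reversible Markov chain is the inverse of its spectral gap. We determine its exponent for the collapsed Gibbs sampler, taken modulo relabelling, on $n$ points drawn from a correctly specified mixture of $k\ge3$ spherical Gaussians in $\mathbb R^d$ with known variance and a Dirichlet$(\alpha)$ prior. When $k,d,\alpha$ are fixed and the means form a generic configuration whose scale is $\omega(\sqrt{\log n})$ standard deviations, the relaxation time is, with high probability, $n^{1+\max\{1,\,\alpha/2,\,\alpha-d/4\}+o(1)}$. If the scale is also $n^{o(1)}$, the mixing time from the worst start has the same exponent.

## 1. Introduction

Clustering a sample from well-separated Gaussians is statistically easy, yet local algorithms can fail at it. With fixed mixing weights, the likelihood can have bad local maxima (Jin et al., 2016), at which one fitted component covers several true clusters while several others share a single one (Chen et al., 2024). Free weights offer a way out, since a redundant component can shed its weight and reappear elsewhere. Balanov and Bendory (2026) show that this removes all bad local maxima of the population likelihood on the line, although escape can be slow and finite samples can bring the maxima back.

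The Bayesian treatment always leaves the weights free. For spherical Gaussians of known variance, the standard model is

$$
\begin{aligned}
(w_1,\dots,w_k)&\sim \mathrm{Dirichlet}(\alpha,\dots,\alpha), &\qquad \mu_1,\dots,\mu_k&\sim\mathcal N(0,\sigma_0^2I_d),\\
z_i&\sim\mathrm{Categorical}(w), & x_i&\sim\mathcal N(\mu_{z_i},\sigma^2I_d).
\end{aligned}\tag{1}
$$

Its posterior is usually explored by Gibbs sampling (Diebolt & Robert, 1994; Neal, 2000). The *collapsed* sampler integrates out $w$ and $\mu$ and resamples one randomly chosen label per step.

Tosh and Dasgupta (2014) asked how fast this sampler converges once the names of the labels are ignored. For three tight clusters at mutual distance $r$, with $\alpha\ge1$ and $r$ of order $\sigma_0$, they showed that the induced chain on partitions needs at least order $\min\{e^{r^2/96\sigma^2},\,n^{\alpha-d/2}(\sigma/\sigma_0)^d\}$ steps. The second term reflects the wait for a redundant component to empty. Their work leaves open whether this wait is the worst obstruction, what its true exponent is, and what happens for $\alpha\le d/2$, where the bound is vacuous.

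Later positive results concern other chains or other regimes. Mou et al. (2019) sample a tempered posterior for two symmetric components. Kumar et al. (2026) sample the true posterior for $k=o(d)$ by first locating it with a parameter estimator. Jonasson (2026) treats mean-field chains with nondegenerate attracting points. Ascolani, Manildo, and Zanella (2025) find a diffusion limit on the time scale $n^2$ for the collapsed sampler when it targets the prior. We know of no polynomial upper bound for the unmodified sampler on the posterior of (1) with $k\ge3$ and an arbitrary start.

In this paper, we prove such a bound for data drawn from the model with $\sigma_0/\sigma\gg\sqrt{\log n}$ and at most polynomial in $n$. This is the regime in which the second term of Tosh and Dasgupta is the smaller one. We also find the exact exponent of the relaxation time.

### 1.1. High-Level Overview

Let $\rho=\sigma_0/\sigma$, which may depend on $n$, and put

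$$\gamma=1+\max\Big\{1,\ \frac\alpha2,\ \alpha-\frac d4\Big\}.$$

Write $\tau_{rel}$ and $\tau_{mix}$ for the relaxation and mixing times of the chain on partitions, counted in single-label updates. In Section 6 we prove the following.

**Theorem 6.1.** *Fix $k\ge3$, $d\ge1$ and $\alpha,\epsilon>0$. Suppose $\rho/\sqrt{\log n}\to\infty$ and the data are drawn from (1). With probability tending to one,*
$$n^{\gamma-\epsilon}\le\tau_{rel}\le n^{\gamma+\epsilon}.$$
*For $k=2$ the same holds with $\gamma$ replaced by $1$.*

**Theorem 6.2.** *In the same setting, with $k\ge3$ and $\rho\le n^{O(1)}$, with probability tending to one,*
$$n^{\gamma-\epsilon}\le\tau_{mix}\le n^{\epsilon}\,(n^\gamma+\rho^2n^2).$$
*In particular, $\tau_{mix}=n^{\gamma+o(1)}$ when $\rho=n^{o(1)}$.*

Both theorems also hold for fixed true weights and rescaled means that are generic in the sense of Section 3.1. This includes Gaussian clusters on the equilateral triangle of Tosh and Dasgupta, where $\gamma$ exceeds their exponent by at least $1+d/4$. We do not track the dependence on $k$ and $d$.

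For $d\le4$ the exponent equals $2$ up to $\alpha=1+d/4$ and then grows linearly. For $d>4$ it has two transitions, at $\alpha=2$ and $\alpha=d/2$. The latter is the threshold of Rousseau and Mengersen (2011) for overfitted mixtures. It appears in a correctly specified model because every trap of the sampler is overfitted locally.

The proof has two parts. Section 4 shows that a distribution which the sampler barely changes must sit on *patterns*, in which each true cluster is either merged whole with others or divided among labels of its own. Every incorrect pattern divides some true cluster, and the sampler leaves the pattern once one of the labels involved is empty.

Section 5 finds how long emptying takes. Informally, a redundant label holding $m$ points has posterior weight $m^{\alpha-1}\min\{1,\sqrt n/m\}^{d/2}$. Its size needs about $n$ sweeps of the data to diffuse across its range, and it can be held up at $m\asymp\sqrt n$ or at $m\asymp n$. These three effects give the three terms in $\gamma$.

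## 2. Preliminaries

Let $\pi$ be a positive distribution on $[k]^n$ and $P$ its random scan Gibbs sampler. The Dirichlet form is

$$\mathcal E(f)=\frac12\sum_{z,z'}\pi(z)P(z,z')(f(z)-f(z'))^2=\frac1n\sum_i\mathbb E\,\mathrm{Var}(f\mid z_{-i}).$$

If $\pi$ is invariant under relabelling, $P$ induces a chain on partitions (Tosh & Dasgupta, 2014). Its relaxation time is the supremum of $\mathrm{Var}(f)/\mathcal E(f)$ over nonconstant invariant $f$. Its mixing time is the first time at which the total variation distance to stationarity is below $1/4$ from every start. We have $\tau_{mix}\ge(\tau_{rel}-1)\log2$ (Levin et al., 2008, Chapter 12). The standard inequalities we use by name are in Boucheron et al. (2013).

For $f\ne0$ define
$$\nu_f=\frac{f^2\pi}{\mathbb Ef^2},\qquad J(f)=\frac{n\,\mathcal E(f)}{\mathbb Ef^2}.$$
When $J(f)$ is small, $\nu_f$ is *locally stationary*. We take the idea of studying such distributions from Liu et al. (2024). They avoid states with a much more probable neighbour.

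**Lemma 2.1.** *Suppose each $z\in S$ has at least $m$ indices $i$ at which some change of $z_i$ multiplies $\pi$ by at least $R>1$. Then $\nu_f(S)\le(4k/m)(J(f)+n/R)$.*

*Proof.* For each such $(z,i)$, let $z'$ give $i$ its most likely label. Then $P(z,z')\ge1/(kn)$, so
$$\pi(z)f(z)^2\le2kn\,\pi(z)P(z,z')(f(z)-f(z'))^2+2\pi(z')f(z')^2/R.$$
Sum over $(z,i)$, noting that each $z'$ arises at most $kn$ times. ∎

The next lemma compares the collapsed sampler with data augmentation, as do Ascolani et al. (2025).

**Lemma 2.2.** *Let $G$ be a random variable given which the coordinates of $z\sim\pi$ are independent. Then $\mathbb E\,\mathrm{Var}(f\mid G)\le n\mathcal E(f)$. Moreover, if $z\sim\nu_f$ and $G\sim\pi(\cdot\mid z)$, then redrawing $z$ from $\pi(\cdot\mid G)$ changes the law of $(z,G)$ by at most $2\sqrt{J(f)}$ in total variation.*

*Proof.* The Efron–Stein inequality gives
$$\mathbb E\,\mathrm{Var}(f\mid G)\le\sum_i\mathbb E\,\mathrm{Var}(f\mid G,z_{-i})\le n\mathcal E(f).$$
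Normalize $\mathbb Ef^2=1$ and let $\bar f=\mathbb E[f\mid G]$. The distance is $\frac12\mathbb E|f^2-\mathbb E[f^2\mid G]|\le\mathbb E|f^2-\bar f^2|\le2\sqrt{J(f)}$. ∎

Passing from relaxation to mixing in the usual way would cost a factor $\log(1/\min\pi)$, which is at least of order $n$. We avoid this with a variant of the spectral profile of Goel, Montenegro, and Tetali (2006) that treats each scale separately.

Let $\mathcal L\ge\log_2(1/\min\pi)$ be an integer. Call $g:[k]^n\to[0,1]$ *$l$-admissible* if $\pi(g>0)\le2^{-l}$ and $\mathbb Eg^2\ge2^{-l}/(40\mathcal L)$. Let $t_l$ be the supremum of $\mathbb Eg^2/\mathcal E(g)$ over such $g$, or zero if there are none.

**Lemma 2.3.** *Let $l_0\ge1$. From any start, there is a time $t\le80\sum_{l=l_0}^{\mathcal L}t_l$ at which the law $\pi_t$ of the chain satisfies $\pi_t(S)\le1/5+2^{l_0+1}\pi(S)$ for all $S$.*

*Proof.* Let $f_t=\pi_t/\pi$, so that $f_{t+1}=\frac1n\sum_i\mathbb E[f_t\mid z_{-i}]$. Fix $l$ and define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\min\{1,(2^{-l}x-1)_+\}$. Put $g_t=\phi'(f_t)$. Since $0\le\phi''\le2^{-l}$,
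$$\phi(x)-\phi(y)-\phi'(y)(x-y)\ge2^{l-1}(\phi'(x)-\phi'(y))^2.$$
Take $x=f_t$ and $y=\mathbb E[f_t\mid z_{-i}]$, average, and use convexity. This gives $\mathbb E\phi(f_t)-\mathbb E\phi(f_{t+1})\ge2^{l-1}\mathcal E(g_t)$. As $0\le\phi(x)\le x$, we get $\sum_t2^l\mathcal E(g_t)\le2$.

Markov's inequality gives $\pi(g_t>0)\le2^{-l}$, so $2^l\mathbb Eg_t^2\le t_l2^l\mathcal E(g_t)+1/(40\mathcal L)$. Also $\pi_t(2^{l+1}\le f_t<2^{l+2})\le4\cdot2^l\mathbb Eg_t^2$. Summing over $l$ and $0\le t<T$,
$$\frac1T\sum_{t<T}\pi_t(f_t\ge2^{l_0+1})\le\frac8T\sum_lt_l+\frac1{10}.$$
Take $T=\lfloor80\sum_lt_l\rfloor+1$. ∎

## 3. Mixtures of Gaussians and Gibbs Sampling

### 3.1. Generative Model

Rescale so that $\sigma=1$ and $\sigma_0=\rho$. Fix true weights $p_1,\dots,p_k>0$ and points $y_1,\dots,y_k\in\mathbb R^d$. The data are
$$x_i=\rho\,y_{z_i^*}+\xi_i,\qquad z_i^*\sim\mathrm{Categorical}(p),\quad\xi_i\sim\mathcal N(0,I_d),$$
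and the true clusters are $T_j=\{i:z_i^*=j\}$.

For nonempty $A\subseteq[k]$ let $y_A=\sum_{j\in A}p_jy_j/\sum_{j\in A}p_j$. Call $(p,y)$ *generic* if
$$|y_j-y_A|\ne|y_j-y_{A'}|\quad\text{whenever }j\in A\text{ and }A\cap A'=\emptyset.\tag{2}$$
In particular, $y_j\ne y_{A'}$ when $j\notin A'$.

Under (1), the $y_j$ are independent standard Gaussians, so (2) holds almost surely. By dominated convergence it suffices to prove both theorems for a fixed generic $(p,y)$.

Constants $c,C>0$ may change from line to line and depend on $k,d,\alpha,p,y$ and other quantities held fixed. Put
$$L=\log\log n,\qquad B=\sqrt{2\log n+dL}.$$
Then $B=o(\rho)$ and $\Pr(|\xi_i|>B)=O(1/(n\log n))$. With probability tending to one, for all $i$ and $j$,

$$
\begin{gathered}
\big||T_j|-p_jn\big|\le n^{2/3},\qquad|\xi_i|\le B,\qquad\Big|\sum_{i\in T_j}\xi_i\Big|^2\le nL,\\
\sum_ie^{4|\xi_i|}\le Cn,\qquad\sum_ie^{|\xi_i|^2/2}\le nB^{d+1}.
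\end{gathered}\tag{3}
$$

The last bound is Markov's inequality, since $\mathbb E[e^{|\xi|^2/2};|\xi|\le B]\le CB^d$. We assume throughout that (3) and the conclusions of Lemmas 4.4 and 5.1 hold. All $o(1)$ terms are uniform over such data.

### 3.2. The Collapsed Gibbs Sampler

From now on $\pi$ is the posterior of (1). For a labelling $z$, let $n_a$ be the number of points with label $a$, and $N_{ja}$ the number of these in $T_j$. Put $v_a=1/(n_a+\rho^{-2})$ and $\hat\mu_a=v_a\sum_{z_i=a}x_i$. If $n_a\ge1$, then
$$\hat\mu_a=\rho\,(m_a+o(1)),\qquad\text{where }m_a=\sum_jN_{ja}y_j/n_a.$$

Given $z$, the parameters $G=(w,\mu)$ are independent, with $w\sim\mathrm{Dirichlet}((n_a+\alpha)_a)$ and $\mu_a\sim\mathcal N(\hat\mu_a,v_aI_d)$. Given $G$, the labels are independent, with $\pi(z_i=a\mid G)\propto w_ae^{-|x_i-\mu_a|^2/2}$. The sampler uses
$$\pi(z_i=a\mid z_{-i})\propto(n_a+\alpha)(1+v_a)^{-d/2}\exp\Big(-\frac{|x_i-\hat\mu_a|^2}{2(1+v_a)}\Big),\tag{4}$$
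with the right side computed after removing $i$.

## 4. Locally Stationary Clusterings

Assign to each label $a$ a nonempty *group* $A_a\subseteq[k]$, subject to three rules:

- The distinct groups partition $[k]$.
- A group with two or more elements belongs to only one label.
- If $j\in A$, then $|y_j-y_A|<|y_j-y_{A'}|$ for every other group $A'$.

The corresponding *pattern* is the set of labellings that use every label and have $z_i^*\in A_{z_i}$ for all $i$. The number of patterns is bounded in terms of $k$.

If the $k$ groups are distinct, the pattern consists of a single relabelling of $z^*$. Let $\mathcal T$ be the set of these $k!$ labellings. Every other pattern is *incorrect*, and in it some group $\{j\}$ is shared by two or more labels.

**Proposition 4.1.** *Fix $\epsilon>0$. If $J(f)\le n^{-\epsilon}$, then $\nu_f$ gives mass $1-o(1)$ to the union of the patterns.*

We need three lemmas. The first rules out empty labels.

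**Lemma 4.2.** *For every $f$, $\ \nu_f(\text{some label is empty})\le C(J(f)/n+e^{-c\rho^2})$.*

*Proof.* If at most $k-1$ labels are used, some $y_j$ is at distance at least $c$ from all their $m_a$. Let $i\in T_j$. Then $i$ is not alone in its label, and removing it moves $m_{z_i}$ further from $y_j$. By (4), giving $i$ an empty label multiplies $\pi$ by at least $c\,n^{-1}\rho^{-d}e^{c\rho^2}$. Since $\rho^2/\log n\to\infty$, Lemma 2.1 applies with $m=cn$ and $R=e^{c\rho^2}$. ∎

Call a pair $(j,a)$ *$\eta$-unstable* if
$$|y_j-m_a|\ge\eta\qquad\text{and}\qquad\eta\,n_a\le N_{ja}\le(1-\eta)|T_j|.$$

**Lemma 4.3.** *There is $\eta>0$ such that, for large $n$, a labelling lies in a pattern whenever it uses every label, has no $\eta$-unstable pair, and satisfies*
$$|y_{z_i^*}-m_{z_i}|\le|y_{z_i^*}-m_b|+\eta\quad\text{for all }i,b.\tag{5}$$

*Proof.* Otherwise take counterexamples with $\eta\to0$ and $n\to\infty$, along which each $N_{ja}/n_a$ converges. Let $A_a$ be the set of $j$ for which the limit is positive, and let $m_a^\infty=\lim m_a$. The sets $A_a$ cover $[k]$.

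If $j\in A_a$ and $y_j\ne m_a^\infty$, then $N_{ja}/|T_j|\to1$, as no pair is unstable. Suppose $|A_a|\ge2$. If $y_j=m_a^\infty$ for some $j\in A_a$, it would follow that $y_j=y_{A_a\setminus\{j\}}$, contrary to (2). So $a$ holds almost all of $T_j$ for each $j\in A_a$. Thus $m_a^\infty=y_{A_a}$ for every label.

When $|A_a|\ge2$, no other $A_b$ contains an element $j$ of $A_a$. Two labels cannot both hold almost all of $T_j$, and $A_b=\{j\}$ would violate (5). This gives the first two rules. The third follows from (5) and (2). Finally, (5) and the third rule force $z_i^*\in A_{z_i}$ for all $i$ once $n$ is large, a contradiction. ∎

The third lemma says that a polyhedron cannot cut a true cluster along a wide gap. Its proof is in the Appendix.

**Lemma 4.4.** *Fix $\eta>0$. With probability tending to one, the following holds for every $j$ and every intersection of at most $k$ half-spaces that contains exactly $m$ points of $T_j$, where $1\le m\le(1-\eta)|T_j|$. If*
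$$\chi:=\delta\sqrt{\log(en/m)}\ge\frac{C\log n}{m},$$
*then moving each half-space outward by $\delta$ captures at least $c\,m\min\{\chi,1\}$ further points of $T_j$.*

*Proof of Proposition 4.1.* Suppose that, along a subsequence, the mass outside the patterns stays above a positive constant. We pass to further subsequences freely.

**A typical pair.** For a labelling $z$ and parameters $G$, define
$$W_a=\sum_{z_i=a}(x_i-\mu_a)-\rho^{-2}\mu_a,\qquad X_a=v_a|W_a|^2=|\mu_a-\hat\mu_a|^2/v_a.$$
Given $z$, each $X_a$ is $\chi^2_d$. Define also the following functions of $G$:
$$\Lambda_a(x)=\min_{b\ne a}\log\frac{w_ae^{-|x-\mu_a|^2/2}}{w_be^{-|x-\mu_b|^2/2}},$$
$$M_{ja}=\#\{i\in T_j:\Lambda_a(x_i)\ge0\},\qquad\kappa_{ja}=\sum_{i\in T_j}e^{-|\Lambda_a(x_i)|}.$$
Given $G$, the indicator of $z_i=a$ has variance at least $k^{-2}e^{-|\Lambda_a(x_i)|}$. It differs from the indicator of $\Lambda_a(x_i)\ge0$ with probability at most $ke^{-|\Lambda_a(x_i)|}$.

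Draw $z\sim\nu_f$ and $G\sim\pi(\cdot\mid z)$. For a constant $K\ge2$, the following hold for all indices with probability $1-O(1/K)-o(1)$.

(a) $z$ uses every label, and no change of one label multiplies $\pi(z)$ by $n^3$ or more.

(b) $X_a\le K$ and $w_a\ge n^{-2}$.

(c) $\pi(z_i\mid G)\ge n^{-2}$, $\ \mathbb E_\pi[n_a\mid G]\le Kn_a$, and $|N_{ja}-M_{ja}|\le K\kappa_{ja}$.

(d) $\pi(X_a\ge t\mid G)\le K\max\{e^{-t/4},n^{-\epsilon/2}\}$ for all $t\ge0$.

Here (a) follows from Lemmas 2.1 and 4.2, and (b) from the law of $G$ given $z$. For (c), Lemma 2.2 lets us treat $z$ as drawn from $\pi(\cdot\mid G)$. The three parts then follow from a union bound, Chebyshev's inequality (with $n_a\ge1$), and Markov's inequality. For (d), Lemma 2.2 shows that $\min\{e^{X_a/4},n^{\epsilon/2}\}$ has bounded mean after $z$ is redrawn, and we apply Markov's inequality twice.

Take $K$ large and fix $(z,G)$ satisfying (a)–(d) with $z$ in no pattern. By (b), $\mu_a=\rho(m_a+o(1))$ for every $a$. By (b) and (c), $|x_i-\mu_{z_i}|^2\le|x_i-\mu_b|^2+8\log n$, so (5) holds. Lemma 4.3 therefore supplies an $\eta$-unstable pair $(j,a)$. Write
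$$N=N_{ja}\asymp n_a,\qquad m=M_{ja},\qquad\kappa=\kappa_{ja},\qquad\beta=\rho^2/N.$$
We have $|x_i-\mu_a|\le C\rho$ for all $i$, and $|x_i-\mu_a|\ge\eta\rho/2$ for $i\in T_j$.

**A dichotomy.** We claim that one of the following holds.

(A) $\kappa\ge c$ and $\kappa\beta\to\infty$.

(B) $\beta\to\infty$, and $|\Lambda_a(x_i)|=o(\beta)$ for some $i\in T_j$.

If $\kappa\ge\eta N/(2K)$, then (A) holds. Otherwise (c) gives $m\asymp N$ and $1\le m\le(1-\eta/2)|T_j|$. The function $\Lambda_a$ is a minimum of $k-1$ affine functions of slope at most $C\rho$. For a large constant $C'$, set
$$s=\max\Big\{1,\ \frac{C'\rho\log n}{m\sqrt{\log(en/m)}}\Big\}.$$
Apply Lemma 4.4 to $\{\Lambda_a\ge0\}$, with $\eta/2$ in place of $\eta$ and $\delta=s/(C\rho)$. At least $\max\{1,cm/\rho\}$ points of $T_j$ have $|\Lambda_a(x_i)|\le s$. If $s=1$, this gives (A).

If $s>1$, then $s/\beta\asymp\log n/(\rho\sqrt{\log(en/m)})$, which tends to zero. For $m\le\sqrt n$ this is our assumption on $\rho$. For $m>\sqrt n$, the inequality $s>1$ forces $\rho\ge c\sqrt n/\log n$. So (B) holds.

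**Case (A) is impossible.** Under $\pi(\cdot\mid G)$, the vector $W_a$ is a constant plus a sum of independent vectors of norm at most $C\rho$. Also $\mathbb E|W_a|^2\ge c\rho^2\kappa\ge c\rho^2$. Hence $\mathbb E|W_a|^4\le C(\mathbb E|W_a|^2)^2$.

By the Paley–Zygmund inequality, $|W_a|^2\ge c\rho^2\kappa$ with probability at least some $c_1>0$. By (c), label $a$ has at most $CN$ points with probability at least $1-c_1/2$. Thus $\pi(X_a\ge c\kappa\beta\mid G)\ge c_1/2$, contradicting (d).

**Case (B) is impossible.** Let $b$ attain the minimum in $\Lambda_a(x_i)$. *Flip* a labelling by sending $i$ to $b$ if its label is $a$, and to $a$ otherwise. This map is at most $k$-to-one. It multiplies $\pi(\cdot\mid G)$ by at least $e^{-o(\beta)}$ and moves $W_a$ by at least $\eta\rho/2$.

By (c) and (d), labellings with $X_a\le C$ and $n_a\le CN$ have conditional mass at least $1/2$. For $C$ large they include $z$. They satisfy $|W_a|\le C\sqrt N=o(\rho)$, so their flips have $X_a\ge c\beta$. Hence $\pi(X_a\ge c\beta\mid G)\ge e^{-o(\beta)}$. By (d), this requires $\log n=o(\beta)$.

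Now let $z'$ be the flip of $z$. By Bayes' rule,
$$\frac{\pi(z')}{\pi(z)}=\frac{\pi(z'\mid G)}{\pi(z\mid G)}\cdot\frac{\pi(G\mid z)}{\pi(G\mid z')}\ge e^{-o(\beta)}\,n^{-C}e^{c\beta}.$$
Indeed, by (b), the ratio of the Dirichlet densities is at least $cn^{-3}$, and each Gaussian density given $z$ is at least $c$. Given $z'$, each Gaussian density is at most $n^C$, and that of $\mu_a$ is at most $n^Ce^{-c\beta}$. The right side exceeds $n^3$, contradicting (a). ∎

The last step uses the effect of a single point on its own cluster mean. This is also what separates Hartigan's method from Lloyd's (Telgarsky & Vattani, 2010).

## 5. Several Labels on One Gaussian

Fix a true cluster $T=T_j$, write $N=|T|$ in this section, and divide $T$ among $r\le k$ labels. A labelling of $T$ is *full* if it uses all $r$. Let $G=(w,\theta)$, where $w$ has $r$ entries and $\theta_a=\mu_a-\rho y_j$. Put
$$F_a(x)=w_ae^{\theta_a\cdot x-|\theta_a|^2/2},\qquad F=\sum_aF_a,\qquad h=\log F,\qquad\ell(G)=\sum_{i\in T}h(\xi_i).$$
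The posterior of this $r$-component model is proportional to
$$Q(z,dG)=\prod_{i\in T}F_{z_i}(\xi_i)\prod_ae^{-|y_j+\theta_a/\rho|^2/2}\;d\theta\;\mathrm{Dirichlet}_\alpha(dw).$$
The second product is at most $1$, and is at least $c$ when all $|\theta_a|\le6B$. Summing over $z$ replaces the first product by $e^{\ell(G)}$.

In this section conditional expectations refer to $Q$, and
$$\bar f(G)=\mathbb E[f\mid G],\qquad\|f\|^2=\int f^2dQ,\qquad\mathcal V(f)=\int\mathrm{Var}(f\mid G)\,dQ.$$

### 5.1. The Likelihood

For a standard Gaussian $\xi$, define
$$D=-\mathbb Eh(\xi),\qquad I=\mathbb E|\nabla h(\xi)|^2,\qquad M=\sum_aw_a\theta_a,\qquad V=\sum_aw_a|\theta_a|^2.$$
Thus $D\ge0$ is the Kullback–Leibler divergence from the standard Gaussian to the mixture.

Let $G_s=(w,s\theta)$, and let a dot denote the derivative in $s$ at $s=1$. Then $\dot h=x\cdot\nabla h-\Delta h-|\nabla h|^2$. Gaussian integration by parts gives $\mathbb E\dot h(\xi)=-I$, an identity that Xu, Fazel, and Du (2024) used to analyze gradient EM. In particular, $D(G_s)$ is nondecreasing in $s$. The next lemma, proved in the Appendix, transfers this to the sample.

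**Lemma 5.1.** *With probability tending to one, uniformly over $j$, $r$ and all $G$ with $\max_a|\theta_a|\le6B$,*
$$|\dot\ell+NI|+|\ell+ND|\le C\big(B\sqrt{nIL}+B^2L\big).$$
*If also $nI\le B^3$, then $|\ell+ND|=o(\log n)$.*

So contracting the means never crosses a barrier of polynomial size.

**Lemma 5.2.** *If $\max_a|\theta_a|\le6B$ and $0\le s\le1$, then $\ell(G_s)\ge\ell(G)-o(\log n)$. In particular, $\ell(G)\le o(\log n)$.*

*Proof.* By Lemma 5.1, $u\mapsto\ell(G_u)$ decreases wherever $nI(G_u)>B^3$. If this covers $[s,1]$, we are done. Otherwise let $u_1\le u_2$ be the first and last points of $[s,1]$ where it fails. Then $\ell(G_s)\ge\ell(G_{u_1})$ and $\ell(G_{u_2})\ge\ell(G)$. Since $D(G_{u_1})\le D(G_{u_2})$, Lemma 5.1 gives $\ell(G_{u_1})\ge\ell(G_{u_2})-o(\log n)$. For the last claim, take $s=0$. ∎

The parameters that arise from full labellings lie, with high probability, in
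$$\mathcal D=\big\{G:\ |\theta_a|\le6B\text{ and }w_a\le B^{d+4}(e^{-|\theta_a|^2/2}+1/n)\text{ for all }a\big\}.$$

**Lemma 5.3.** *For every full $z$, $Q(G\notin\mathcal D\mid z)\le n^{-10}$. Hence $Q(\text{full})\le n^{o(1)}$. On $\mathcal D$,*
$$D\le B^C(I+1/n),\qquad V+|M|\le B^C\sqrt{I+1/n}.$$

*Proof.* Let $\bar\xi_a$ be the mean of the $\xi_i$ with label $a$. Jensen's inequality and (3) give $n_ae^{|\bar\xi_a|^2/2}\le nB^{d+1}$. Outside an event of conditional probability $n^{-10}$, we have $|\theta_a-\bar\xi_a|\le5B/\sqrt{n_a}$ and $w_a\le C(n_a+\log n)/n$.

If $n_a\le B^4$, the conditions defining $\mathcal D$ follow at once. Otherwise $|\theta_a-\bar\xi_a|\le5/B$, so $w_ae^{|\theta_a|^2/2}\le CB^{d+1}$. By Lemma 5.2, $Q(\text{full})\le2Q(\mathcal D)\le n^{o(1)}$.

Now let $G\in\mathcal D$. For a label of largest weight, $D\le\log k+|\theta_a|^2/2$, so $e^D\le B^C$. Put $H=h(\xi)+D$. Then $\mathbb EH=0$, and $\mathbb EH^2\le I$ by the Gaussian Poincaré inequality. Splitting according to whether $F\le3k$,
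$$D\le e^D-1=\mathbb E[e^H-1-H]\le B^CI+B^C\sum_a\mathbb E[F_a;F_a>3].$$

If it is nonempty, $\{F_a>3\}$ is a half-space at some distance $t>0$ from the origin. With $\bar\Phi$ the Gaussian tail, $\bar\Phi(t)\le\Pr(H>1)\le I$ and
$$\mathbb E[F_a;F_a>3]=w_a\bar\Phi(t-|\theta_a|).$$
For $t\ge|\theta_a|$ this is at most $w_ae^{-(t-|\theta_a|)^2/2}=3e^{-t^2/2}$. For $t<|\theta_a|$ it is at most $w_a\le B^C(e^{-t^2/2}+1/n)$. Since $e^{-t^2/2}\le CB\bar\Phi(t)+1/n$, the bound on $D$ follows.

The mixture has mean $M$ and second moment $d+V$. Truncating at radius $10B$ and applying Pinsker's inequality gives $V+|M|\le CB^2\sqrt D+1/n$. ∎

Call $G$ *flat* if all $|\theta_a|\le2$ and $V+|M|\le C_0n^{-1/2}$, where $C_0$ is a sufficiently large constant.

**Lemma 5.4.** *If $G$ is flat, then $|\ell(G)|=o(\log n)$ and*
$$c\,w_ae^{-4|\xi_i|}\le Q(z_i=a\mid G)\le C\,w_ae^{4|\xi_i|}.$$

*Proof.* The display follows from $e^{-2|x|-2}\le F_a(x)/w_a\le e^{2|x|}$. Taylor expansion in $\theta$ gives $|F-1|+|\nabla F|\le C(V+|M|)e^{3|x|}$. Hence $I\le C/n$ and $D\le\mathbb E[(F-1)^2/F]\le C/n$. Apply Lemma 5.1. ∎

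### 5.2. Emptying a Label

A function with small $\mathcal V(f)$ lives where $I$ is small.

**Lemma 5.5.** *If $f$ vanishes off the full labellings, then*
$$\int_{\mathcal D}nI\,f^2\,dQ\le B^C\big(\|f\|^2+n\mathcal V(f)\big).$$

*Proof.* Let $Z=\sum_{i\in T}\theta_{z_i}\cdot(\xi_i-\theta_{z_i})$, so that $\mathbb E[Z\mid G]=\dot\ell$. For full $z$, integration by parts in $\theta$ gives $\mathbb E[Z\mid z]=-rd+O(B/\rho)$. Since $\mathbb E[Z^2\mid z]\le Cn^2B^4$, Lemma 5.3 yields $\mathbb E[Z;\mathcal D\mid z]=O(1)$. Therefore
$$-\int_{\mathcal D}\dot\ell\,f^2\,dQ=\int_{\mathcal D}\mathrm{Cov}(f^2,Z\mid G)\,dQ+O(\|f\|^2).$$

When all $|\theta_a|\le6B$, we have $|Z|\le CnB^2$ and $\mathrm{Var}(Z\mid G)\le CnB^4$. Expanding $f^2$ about $\bar f$ gives
$$|\mathrm{Cov}(f^2,Z\mid G)|\le CB^2\big(\bar f^2+n\,\mathrm{Var}(f\mid G)\big).$$
Finally, $nI\le-C\dot\ell+B^C$ by Lemma 5.1. ∎

**Proposition 5.6.** *If $r\ge2$ and $f$ vanishes off the full labellings, then $\|f\|^2\le n^{\gamma-1+o(1)}\mathcal V(f)$.*

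*Proof.* We may assume $n\mathcal V(f)\le\|f\|^2$.

**Contracting the means.** By Lemmas 5.3 and 5.5 and Markov's inequality, the set $\mathcal K=\{G\in\mathcal D:nI\le B^C\}$ satisfies $\int_{\mathcal K}\bar f^2dQ\ge\|f\|^2/3$. By Lemma 5.3, there is $s_0=B^{-C}$ such that $G\mapsto G_{s_0}$ sends $\mathcal K$ into
$$\mathcal F=\{G:\ \max_a|\theta_a|\le1,\ V\le n^{-1/2},\ |M|\le n^{-1/2}\}.$$
Since $\frac d{ds}\bar f(G_s)=s^{-1}\mathrm{Cov}(f,Z\mid G_s)$,
$$\bar f(G)^2\le2\bar f(G_{s_0})^2+nB^C\int_{s_0}^1\mathrm{Var}(f\mid G_s)\,ds.$$
By Lemma 5.2, the density of $Q$ at $G$ is at most $n^{o(1)}$ times its density at $G_s$. The change of variables $G\mapsto G_s$ costs a factor $s^{-rd}\le B^C$. Integrating over $\mathcal K$,
$$\|f\|^2\le n^{o(1)}\Big(\int_{\mathcal F}\bar f^2dQ+n\mathcal V(f)\Big).\tag{6}$$

**Shrinking a weight.** It suffices to treat the part of $\mathcal F$ where $w_1$ is the largest weight, as the other parts are handled identically. Put $b(t)=(1+t\sqrt n)^{-1/2}$ and use the coordinates
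$$t=w_2,\qquad\zeta=\big(\theta_2/b(t),\ M,\ (w_a,\theta_a)_{a\ge3}\big),$$
which determine $w_1$ and $\theta_1$.

Fix a value of $\zeta$ arising from this part of $\mathcal F$. Let $t$ range over $(0,t_+]$, where $t_+\ge1/(2k)$ is the value at which $w_1=1/(2k)$. Along this curve, $|\theta_2|^2\le2b(t)^2$ and $|\theta_1|\le Cn^{-1/4}$, so every point is flat. By Lemma 5.4, the density of $Q$ in these coordinates is, within factors $n^{o(1)}$, a function of $\zeta$ times
$$\omega(t)=t^{\alpha-1}b(t)^d.$$

Write $\bar f(t)$ and $v(t)$ for the conditional mean and variance of $f$ along the curve. The derivative $\partial_t\log F_a(\xi_i)$ is $O(B)$ for $a=1$, is $O(B/t)$ for $a=2$, and vanishes otherwise. By Lemma 5.4 and (3), $\mathbb E[n_2\mid G]\le Cnt$. So the score $\sum_i\partial_t\log F_{z_i}(\xi_i)$ has conditional variance at most $CB^2n/t$, and
$$\bar f'(t)^2\le CB^2\,(n/t)\,v(t).\tag{7}$$

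For $t\le2/n$, each point takes label 2 with probability $o(1)$, and these probabilities have bounded sum. Label 2 is then empty with probability at least $c$, in which case $f=0$. Thus
$$\bar f(t)^2\le Cv(t)\qquad(t\le2/n).\tag{8}$$

**A one-dimensional inequality.** Let $U=\int_0^{t_+}v\,\omega\,dt$ and $\omega_-(t)=\min_{1/n\le s\le t}\omega(s)$. For $t\ge2/n$, integrate $\bar f'$ from $t_0$ to $t$, apply Cauchy–Schwarz with (7), and average over $t_0\in[1/n,2/n]$ using (8). This gives
$$\bar f(t)^2\le B^C\,n\,U/\omega_-(t).$$
Since $\log\omega$ is concave in $\log t$, we have $\omega_-(t)=\min\{\omega(t),\omega(1/n)\}$. Therefore
$$\frac{nt\,\omega(t)}{\omega_-(t)}\le C\max\{nt,\ (nt)^\alpha b(t)^d\}\le C\max\{n,\ n^{\alpha/2},\ n^{\alpha-d/4}\}=Cn^{\gamma-1}.$$
Integrating against $dt/t$, and using (8) for $t<2/n$, we obtain $\int_0^{t_+}\bar f^2\omega\,dt\le B^Cn^{\gamma-1}U$. Now integrate over $\zeta$ and substitute in (6). ∎

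## 6. Mixing Rates

We now prove the two theorems, stated here for a fixed configuration.

**Theorem 6.1.** *Fix $k\ge3$, $d$, $\alpha$, $\epsilon>0$ and a generic $(p,y)$, and let $\rho/\sqrt{\log n}\to\infty$. With probability tending to one, $n^{\gamma-\epsilon}\le\tau_{rel}\le n^{\gamma+\epsilon}$. For $k=2$ this holds with $\gamma$ replaced by $1$.*

**Theorem 6.2.** *If in addition $k\ge3$ and $\rho\le n^{O(1)}$, then with probability tending to one, $n^{\gamma-\epsilon}\le\tau_{mix}\le n^\epsilon(n^\gamma+\rho^2n^2)$.*

### 6.1. The Upper Bound

For a pattern $\mathcal P$, let $\bar{\mathcal P}$ be the larger set in which labels may be empty. The posterior is a product of one factor per label. So on $\bar{\mathcal P}$ it is proportional to the product of the measures of Section 5, one for each singleton group. Denote this product by $Q$ as well, and let $f_{\mathcal P}=f\mathbf 1_{\mathcal P}$.

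**Lemma 6.3.** *If $\nu_f(\mathcal P)\ge c$, then*
$$\sum_i\int\mathrm{Var}_Q(f_{\mathcal P}\mid z_{-i})\,dQ\le C\big(J(f)+e^{-c\rho^2}\big)\|f_{\mathcal P}\|^2.$$

*Proof.* Only pairs $z\in\mathcal P$, $z'\in\bar{\mathcal P}$ that differ at one point $i$ of a shared cluster contribute. By (4), the sampler gives such a point one of that cluster's labels with probability $1-o(1)$. So the conditional probability of $z'$ under $Q$ is at most $2nP(z,z')$. Also,
$$(f_{\mathcal P}(z)-f_{\mathcal P}(z'))^2\le2(f(z)-f(z'))^2+2f(z')^2\,\mathbf 1\{z'\text{ has an empty label}\}.$$
Sum over pairs, and bound the second term using reversibility and Lemma 4.2. ∎

By Lemma 2.2, the left side bounds $\mathcal V(f_{\mathcal P})$ when $G$ comprises the parameters of all singleton groups. It also bounds the quantity $\mathcal V$ for one group, summed over the labellings of the others.

Suppose $\mathcal E(f)\le n^{-\gamma-\epsilon}\mathbb Ef^2$. By Proposition 4.1, $\nu_f$ concentrates on the patterns. If an incorrect pattern had mass at least $c$ along a subsequence, we could apply Proposition 5.6 to one of its shared clusters, for each labelling of the remaining points. Lemma 6.3 would then give
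$$1\le n^{\gamma-1+o(1)}\big(n^{1-\gamma-\epsilon}+e^{-c\rho^2}\big),$$
which is false. Hence $\nu_f(\mathcal T)\to1$.

Taking $f=1$ shows that $\pi(\mathcal T)\to1$. It also follows that, for large $n$,
$$\mathbb Ef^2\le n^{\gamma+\epsilon}\mathcal E(f)\quad\text{whenever }f\text{ vanishes on }\mathcal T.\tag{9}$$
For invariant $f$, applying (9) to $f-f(z^*)$ gives $\tau_{rel}\le n^{\gamma+\epsilon}$.

For $k=2$ there are no incorrect patterns, so Proposition 4.1 alone gives $\tau_{rel}\le n^{1+\epsilon}$. The indicator of $z_1=z_2$ shows that $\tau_{rel}\ge n/2$.

Passing to partitions is essential here. By (4), the labelled chain leaves each element of $\mathcal T$ with probability at most $e^{-c\rho^2}$ per step, so its relaxation time is superpolynomial.

### 6.2. The Lower Bound

We use the trap of Tosh and Dasgupta (2014). Number the clusters so that $y_1,y_2$ are a closest pair. Give the group $\{1,2\}$ one label, the group $\{3\}$ two labels, and every other cluster its own label. This defines a pattern $\mathcal P$, which we identify with the full labellings of $T_3$ by labels 1 and 2. Let $Q$ be the measure of Section 5 for $T_3$ with $r=2$.

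The inequalities defining a pattern are strict. So by (4) there is a constant $n_0\ge2$ such that, when $n_1,n_2\ge n_0$, a step moves a point between groups with probability at most $e^{-c\rho^2}$.

We construct two nonnegative test functions, supported on $\mathcal P$ and symmetric in the two labels of $T_3$. Summing the distinct relabelled copies of such an $f$ gives an invariant function with no larger a ratio $\mathcal E(f)/\mathbb Ef^2$. Its support has mass $o(1)$, so $\tau_{rel}\ge\mathbb Ef^2/(2\mathcal E(f))$.

#### 6.2.1. The Cost of Emptying

Let $f$ be the indicator of $\mathcal P\cap\{n_1,n_2\ge n_0\}$. Then
$$\frac{\mathcal E(f)}{\mathbb Ef^2}\le e^{-c\rho^2}+\frac{2n_0}{n}\cdot\frac{Q(n_2=n_0)}{Q(n_1,n_2\ge n_0)}.$$

Suppose label 2 occupies a set $S$ of $n_0$ points. The Dirichlet integral is $O(n^{-\alpha-n_0})$. By (3), the integral over $\theta_1$ is at most $n^{-d/2+o(1)}$. The integral over $\theta_2$ is at most $C\prod_{i\in S}e^{|\xi_i|^2/2}$. Summing over $S$ and using (3) again,
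$$Q(n_2=n_0)\le n^{-\alpha-d/2+o(1)}.$$

For the denominator, take $t\in\{n^{-1/2},1/4\}$ and restrict to $w_2\in[t,2t]$, $|\theta_2|\le b(t)$ and $|M|\le n^{-1/2}$. These parameters are flat. By Lemma 5.4 they have $Q$-mass $n^{-d/2+o(1)}t^\alpha b(t)^d$, and given any of them both labels receive at least $n_0$ points with probability $1-o(1)$. Thus
$$Q(n_1,n_2\ge n_0)\ge n^{-d/2-o(1)}\max\{n^{-\alpha/2},n^{-d/4}\}.$$
We conclude that $\tau_{rel}\ge n^{1+\max\{\alpha/2,\,\alpha-d/4\}-o(1)}$.

#### 6.2.2. The Cost of Diffusion

Let $u=\big|n_2/|T_3|-1/2\big|$. Lemma 5.3 gives $Q(u\le0.4)\le n^{o(1)}$. Restricting to $|\theta_a|\le n^{-2}$ shows that $Q(z)$ is at least $n^{-C}$ times the prior probability of $z$, so $Q(u\le0.1)\ge n^{-C}$.

With $\delta=(\log n)^{-2}$, there is therefore an $s\in[0.1,0.3]$ such that $Q(u\le s+2\delta)\le2Q(u\le s)$. On $\mathcal P$, let $f$ equal $1$ for $u\le s$, equal $0$ for $u\ge s+\delta$, and be linear in between. A step within $\mathcal P$ changes $f$ by $O(1/(\delta n))$. Hence
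$$\mathcal E(f)\le C\big((\delta n)^{-2}+e^{-c\rho^2}\big)\mathbb Ef^2,$$
and $\tau_{rel}\ge n^{2-o(1)}$. This completes the proof of Theorem 6.1, and gives the lower bound in Theorem 6.2.

### 6.3. Arbitrary Starting Points

Assume $\rho\le n^{O(1)}$. Changing one label changes $\log\pi$ by $O(\rho^2)$, so in Lemma 2.3 we can take $\mathcal L=O(n\rho^2)$. Fix $l_0$ with $2^{l_0}>2\,k!$. For $l\ge l_0$, every $l$-admissible function vanishes on $\mathcal T$, so $t_l\le n^{\gamma+\epsilon}$ by (9).

Only a few scales can be this slow, namely those close to the mass of a pattern. Put $\Delta_l=\min_{\mathcal P}|\log(2^l\pi(\mathcal P))|$.

**Lemma 6.4.** *There is a constant $C_1$ such that, if $g$ is $l$-admissible and $J=J(g)\le n^{-\epsilon}$, then $\Delta_l\le B^{C_1}(1+nJ)$.*

*Proof.* By Proposition 4.1, some pattern has $\nu_g(\mathcal P)\ge c$. Since $g\le1$, we get $\pi(\mathcal P)\ge c\,\mathbb Eg^2\ge2^{-l}n^{-C}$.

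For the reverse bound, let $f=g_{\mathcal P}$ and draw $(z,G)$ with law proportional to $f^2dQ$. Here $G=(G_j)$ comprises the parameters of all singleton groups. By Lemmas 5.3, 5.5 and 6.3 and Markov's inequality, with probability at least $1/2$ we have
$$G_j\in\mathcal D\ \text{ and }\ nI(G_j)\le B^C(1+nJ)\ \text{ for all }j,\qquad\mathrm{Var}(f\mid G)\le\tfrac12\mathbb E[f^2\mid G].$$
Let $\mathcal G$ be the set of such $G$.

Given any $z$, the density of $G$ with respect to the product of the measures $d\theta\,\mathrm{Dirichlet}_\alpha(dw)$ is at most $n^C$. So $\mathcal G$ has measure at least $n^{-C}$ under that product. On $\mathcal G$, Lemmas 5.1 and 5.3 give $\ell(G_j)\ge-B^C(1+nJ)$, and Cauchy–Schwarz gives $Q(f\ne0\mid G)\ge1/2$. Hence
$$Q(f\ne0)\ge\exp(-B^C(1+nJ)).$$
Since $Q(\mathcal P)\le n^{o(1)}$, we obtain $2^{-l}\ge\pi(f\ne0)\ge\pi(\mathcal P)\exp(-B^C(1+nJ))$. ∎

Recall that $\mathbb Eg^2/\mathcal E(g)=n/J(g)$. So whenever $\Delta_l\ge2B^{C_1}$, Lemma 6.4 gives
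$$t_l\le n^{1+\epsilon}+2B^{C_1}n^2/\Delta_l.$$
The number of patterns is bounded. Hence the sum of $1/\Delta_l$ over these scales is $O(\log\mathcal L)$, and only $O(B^{C_1})$ other scales remain. Therefore
$$\sum_{l=l_0}^{\mathcal L}t_l\le B^Cn^{\gamma+\epsilon}+C\rho^2n^{2+\epsilon}.$$

By Lemma 2.3, from any start there is a time $t$, at most 80 times this sum, with $\pi_t(\mathcal T^c)\le1/5+o(1)$. The set $\mathcal T$ is a single partition, of stationary mass $1-o(1)$. So the chain on partitions is within distance less than $1/4$ of stationarity at time $t$, and at all later times. As $\epsilon$ is arbitrary, Theorem 6.2 follows. ∎

## Appendix

### A. Proof of Lemma 4.4

Condition on $T_j$ and translate, so that its points are the $\xi_i$. Let $A$ be the polyhedron and $A^\delta$ its enlargement. If $\delta\ge2B$, then $A^\delta$ contains every point and we are done. So assume $1/n\le\delta\le2B$, the lower bound being implied by the hypothesis on $\chi$.

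Discard half-spaces that contain the ball of radius $B$. Round the remaining normals to an $n^{-2}$-net, and round their offsets outward, by $O(B/n^2)$, to a grid of mesh $n^{-2}$. Choose a power of two $\delta_0\in[\delta/4,\delta/2]$. This produces polyhedra $A_0$ and $A_1=A_0^{\delta_0}$, from a fixed family of $n^{O(1)}$ pairs, such that within the ball
$$A\subseteq A_0\subseteq A_1\subseteq A^\delta.$$

For a fixed pair, put $x=\log(\Pr(\xi\in A_1)/\Pr(\xi\in A_0))$. Each of the first $m$ sample points to fall in $A_1$ misses $A_0$ independently with probability $1-e^{-x}$. The chance that at most $\frac m4\min\{x,1\}$ of them miss is at most $e^{-mx/20}$. This is Chernoff's bound for $x\le1$, and follows from the bound $2^me^{-3mx/4}$ for $x>1$. By a union bound, with probability tending to one this happens for no pair and no $m$ with $mx\ge C\log n$.

Suppose $A^\delta$ captures fewer than $\eta m/2$ further points, as otherwise we are done. Chernoff's bound, uniformly over the family, gives
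$$\Pr(\xi\in A_1)\le\min\{1-\eta/4,\ C(m+\log n)/n\}.$$
Write this probability as $\Phi(u)$, with $\Phi$ the Gaussian distribution function. The set $A_1$ contains the $\delta_0$-neighbourhood of $A_0$, so Gaussian isoperimetry gives $\Pr(\xi\in A_0)\le\Phi(u-\delta_0)$. By concavity of $\log\Phi$,
$$x\ge\delta_0\,\Phi'(u)/\Phi(u)\ge c\,\delta\sqrt{\log(e/\Phi(u))}\ge c\chi.$$
Thus $A_1\setminus A_0$ contains at least $c\,m\min\{\chi,1\}$ points, all of them in $A^\delta\setminus A$. ∎

### B. Proof of Lemma 5.1

We use the following consequence of Corollary 5.1 of Chernozhukov et al. (2014) and Bousquet's inequality. Consider a pointwise measurable VC-subgraph class of functions with second moments at most $v^2$ and envelope $\Xi\le U$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\sup_g\Big|\sum_{i=1}^N\big(g(\xi_i)-\mathbb Eg\big)\Big|\le C\big(v\sqrt{NA}+UA\big),\qquad A=t+\log(2+\|\Xi\|_2/v),\tag{10}$$
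where $C$ depends only on the VC dimension.

We apply this to the functions $\dot h$ and $h-\mathbb Eh$, set to zero outside the ball $|x|\le B$. The truncation leaves the sample values unchanged. It changes $N$ times the means by $O(1)$, since both functions are $O(B(B+|x|))$. Treating $B$ and $\mathbb Eh$ as free parameters, the subgraphs belong to families definable in the real exponential field. Their VC dimension is therefore bounded in terms of $k$ and $d$ (Wilkie, 1996; Laskowski, 1992). Continuity in $G$ ensures measurability.

For each of the $O(\log n)$ values $s^2=2^l/n\le CB^2$, $l\ge0$, we restrict to parameters with $I\le s^2$, and take $t=2L$. A union bound over these classes fails with probability $o(1)$.

**Envelopes.** Since $h$ is convex, $|\nabla h(x')|\ge|\nabla h(x)|/2$ whenever $x'-x$ is within $60^\circ$ of $\nabla h(x)$. Hence $|\nabla h(x)|^2$ is at most $C$ times the average of $|\nabla h|^2$ over any ball centred at $x$.

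Next, $\Delta h(x)$ is the total variance of $\theta_a$ under the weights $F_a(x)/F(x)$, and differentiating gives $|\nabla\Delta h|\le12B\,\Delta h$. So $\Delta h$ varies by a bounded factor on balls of radius $1/B$. The divergence theorem then gives
$$\Delta h(x)\le CB\sup_{|x'-x|\le1/B}|\nabla h(x')|.$$

It follows that, for $|x|\le B$, the quantity $|\nabla h(x)|^2+B^{-2}\dot h(x)^2$ is at most $C$ times the average of $|\nabla h|^2$ over the ball of radius $2/B$ about $x$. The Gaussian density varies by a bounded factor on such balls. Therefore
$$\mathbb E[\dot h^2;|\xi|\le B]\le CB^2s^2,\qquad|\nabla h(x)|+|\dot h(x)|\le B^Cs\,e^{|x|^2/4}\quad(|x|\le B).\tag{11}$$

The Poincaré inequality gives $\mathrm{Var}\,h(\xi)\le s^2$, so $|h-\mathbb Eh|\le Cs$ somewhere in the unit ball. By (11), $|h(x)-\mathbb Eh|\le B^Cs\,e^{|x|^2/4}$ for $|x|\le B$. Both classes thus have envelopes of $L^2$ norm at most $B^Cs$, and $A=O(L)$ in (10).

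**The two bounds.** For each $G$ use the smallest class containing it, so that $ns^2\le\max\{1,2nI\}$. Taking $v=CBs$ and $U=CB^2$ in (10) gives the first claim.

If $ns^2\le2B^3$, then $s\le B^Ce^{-B^2/4}$. Integrating (11) along a ray gives, for $|x|\le B$,
$$|h(x)-h(0)|\le\int_0^\infty\min\{6B,\ B^Ce^{-Bu/4}\}\,du\le CL.$$
So for $h-\mathbb Eh$ we may take $v=s$ and $U=CL$. Then (10) gives
$$|\ell+ND|\le C\big(B^{3/2}\sqrt L+L^2\big)=o(\log n).\qquad∎$$
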